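# On the value of knowing the predictor distribution in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much prediction accuracy can be lost in functional linear regression because the distribution of the predictor is unknown. The weight function lies in a given periodic Sobolev ball of order $m\ge1$, and the response errors are sub-Gaussian. The Sobolev norm of order $q\ge1$ of the predictor has a bounded $p$th moment, $p\ge2$. Nothing is assumed about eigenvalues, eigenfunctions or kurtosis. For $n$ fully observed curves, we construct one estimator whose risk, under every such distribution, is within a factor of order $n^{2/\{p(2m+2q+1)\}}$ of the minimax risk available when that distribution is known. No estimator has a worst-case factor of smaller order. For $2<p<\infty$, of order $n^{p/(p-2)}$ additional curves without responses are necessary and sufficient to make the factor bounded. We also find the optimal factor and the minimax rate for finite $p$ when the curves are recorded at $J$ grid points with uncorrelated, possibly dependent, errors. For $p=4$ that rate is $n^{-1/2}+J^{-1}$.

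*AMS subject classification:* 62G08; 62C20; 62R10

*Keywords:* Functional data analysis; Heavy-tailed design; Minimax risk; Unlabeled data

## 1. Introduction

A regression on curves is fitted to one sample and then applied to new curves. The two steps measure error differently, the first through the sample covariance and the second through the population covariance. In a function space these can be far apart, since a direction that matters for prediction may be carried by curves that are rarely seen. It is then natural to ask whether knowing the distribution of the curves would allow better prediction.

We study this question in the model

$$Y_i=\int_0^1X_i(t)f(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Our starting point is Li and Hsing [9], who analyzed penalized least squares for periodic curves recorded with error at $J$ points. They assumed smoothness of order $m$ and essentially only a fourth moment for the norm of $X$. Their bound on the observed curves depends on $n$ through $n^{-2m/(2m+1)}$, whereas their bound for a new curve contains $n^{-1/2}$. They gave no lower bounds.

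Later work closed the gap between the two criteria by restricting the distribution of $X$. Crambes et al. [4] obtained the rate $n^{-(2m+2q+1)/(2m+2q+2)}$ for curves of smoothness $q$, under a fourth-moment condition on the standardized principal component scores. Cai and Yuan [2] and Yan and Yao [17] assume that all linear functionals of $X$ have uniformly bounded kurtosis, and Gupta et al. [7] show that boundedness of $X$ can serve instead. Sphabmixay [15] treats noisy grids under polynomial eigenvalue decay. Instance optimality under measurement error is studied in [1], in terms of the covariance spectrum.

For an arbitrary distribution $P$ of the predictor, the closest result is that of Pathak et al. [13]. They characterize the minimax risk $M_n(P)$ over an ellipsoid up to a constant, using an estimator that is computed from $P$. In finite-dimensional regression with an unconstrained parameter this dependence is unnecessary, because least squares is minimax under every nondegenerate design (Mourtada [10]). Our goal is to find out how closely $M_n(P)$ can be approached in model (1) without knowing $P$.

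Suppose that $f$ lies in a Sobolev ball of order $m$, that the errors are sub-Gaussian, and that the order-$q$ Sobolev norm of $X$ has a bounded $p$th moment. For fully observed curves, we show that the best ratio to $M_n(P)$ that can be guaranteed for all $P$ has exact order

$$n^{2/\{p(2m+2q+1)\}}.$$

It is attained by a convex program that uses neither $p$ nor $q$. Knowledge of $P$ is therefore worth only a constant for bounded curves, but it is worth a power of $n$ for every finite $p$, although the linear model is correctly specified. For $p=4$, it takes of order $n^2$ curves without responses to replace that knowledge. The results also show that the term $n^{-1/2}$ in [9] cannot be improved under a fourth-moment bound.

Several ingredients are borrowed. Multiscale constraints on residuals go back to Nemirovski [12], and the use of ridge weights for individual linear functionals belongs to the theory of optimal recovery [5]. Lemma 7 adapts the reweighting of leverage scores in Cohen et al. [3]. Rare large covariates are a familiar device in lower bounds [11], and Robins and Ritov [14] showed in other models that knowledge of an ancillary design can matter. The main new steps are the comparison in Lemma 8, the construction in Section 4.2, and the subsampling argument in Section 4.4.

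Section 2 gives the assumptions, the estimator and the results. Section 3 discusses computation and describes the least favorable distributions. The proofs are in Section 4.

## 2. Assumptions and main results

### 2.1. Model assumptions and the estimator

Let $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\phi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$, and put $\|g\|_a^2=\sum_kk^{2a}\langle g,\phi_k\rangle^2$. Fix $m,q\ge1$. We assume that $\|f\|_m\le1$ and that the $X_i$ are independent with common distribution $P\in\mathcal P_p$. For $2\le p<\infty$, the class $\mathcal P_p$ consists of all zero-mean distributions with

$$E\|X\|_q^p\le1.$$

For $p=\infty$ we require $\|X\|_q\le1$ almost surely.

We observe the $Y_i$ and

$$Z_{ij}=X_i(t_j)+\varsigma_{ij},\qquad t_j=(2j-1)/(2J),\quad 1\le j\le J.$$

As in [9], the $\varsigma_{ij}$ are independent of the curves, have mean zero, and are mutually uncorrelated. We take their variance to be one. The value $J=\infty$ means that the curves are observed exactly. The $\varepsilon_i$ are independent of each other, of the curves and of the measurement errors, and $Ee^{u\varepsilon_i}\le e^{u^2/2}$ for all real $u$.

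Let $T$ be the covariance operator of $X$, so that $\|g\|_T^2=E\langle X,g\rangle^2$. Define

$$R(\hat f,P)=\sup E\|\hat f-f\|_T^2,$$

where the supremum is over $\|f\|_m\le1$ and over the error distributions just described. Our benchmark is

$$M_n(P)=\inf_{\tilde f}\sup_{\|f\|_m\le1}E\|\tilde f-f\|_T^2 ,$$

computed with exactly observed curves and standard normal $\varepsilon_i$. Here $\tilde f$ may depend on $P$. Clearly $R(\hat f,P)\ge M_n(P)$.

We now define the estimator. Let $J'$ be the largest odd integer not exceeding $J$. Let $\tilde D$ be the $n\times n$ matrix with entries

$$\tilde D_{ik}=k^{-m}J^{-1}\sum_{j=1}^JZ_{ij}\phi_k(t_j)\quad\text{if }k\le J',$$

and zero otherwise. For $J=\infty$, put $\tilde D_{ik}=k^{-m}\langle X_i,\phi_k\rangle$. Let $\tilde A=\tilde D^T\tilde D$ have eigenvectors $v_1,\dots,v_n$, ordered by decreasing eigenvalue, and let $e_1,\dots,e_n$ be the coordinate vectors. For $1\le K\le n$, let $H_K$ be the orthogonal projection onto the span of

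$$\tilde Dv_k\quad\text{and}\quad\tilde D(\tilde A+KI)^{-1}e_k,\qquad 1\le k\le K. \tag{2}$$

The first vectors are principal component scores. The second are the weights with which penalized least squares estimates the first $K$ Fourier coefficients. Let $\hat\theta$ minimize

$$\Psi(b)=\max_{1\le K\le n}\left\{\|H_K(\mathbf Y-\tilde Db)\|^2-16K\right\} \tag{3}$$

over the Euclidean unit ball, and set $\hat f=\sum_{k\le n}k^{-m}\hat\theta_k\phi_k$.

### 2.2. Theoretical results

Write

$$s=2m+2q,\qquad N=\left\lceil n^{2/\{p(s+1)\}}\right\rceil,\qquad \tau=n^{-(1-2/p)},\qquad r_n=n^{-(s+1)/(s+2)}.$$

The constants $c,C,C_0,n_0$, and those implicit in $\asymp$, depend only on $m$, $q$ and $p$.

**Theorem 1.** *Let $2\le p\le\infty$. For all $n$, all $J$ and every $P\in\mathcal P_p$, the estimator defined by (3) satisfies*

$$R(\hat f,P)\le C\min\left\{\Big(N+\frac nJ\Big)M_n(P),\ \ M_n(P)+\tau+\frac1J\right\}. \tag{4}$$

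Thus $\hat f$ is minimax up to a constant under each $P$ with $M_n(P)\ge\tau+1/J$. If $p=\infty$ and $J\ge n$, this holds under every $P$. The first bound in (4) is the harder one. It applies even when most of the covariance comes from curves too rare to appear in the sample.

The next result shows that (4) is sharp at each level of difficulty above $C_0N/n$.

**Theorem 2.** *Let $2\le p<\infty$, $n\ge n_0$ and $C_0N/n\le\delta\le r_n+\tau$. For all $J$ and every estimator $\tilde f$,*

$$\sup_{P\in\mathcal P_p:\ M_n(P)\le\delta}R(\tilde f,P)\ \ge\ c\min\left\{\Big(N+\frac nJ\Big)\delta,\ \ \delta+\tau+\frac1J\right\}.$$

We do not determine the corresponding risk for $\delta<C_0N/n$. That range is not needed for the following result, in which distributions with $M_n(P)=0$ are omitted from the ratio.

**Theorem 3.** *Let $2\le p<\infty$. For $n\ge n_0$ and all $J$,*

$$\inf_{\tilde f}\sup_{P\in\mathcal P_p}\frac{R(\tilde f,P)}{M_n(P)}\asymp n^{2/\{p(2m+2q+1)\}}+\frac nJ \tag{5}$$

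*and*

$$\inf_{\tilde f}\sup_{P\in\mathcal P_p}R(\tilde f,P)\asymp n^{-\frac{2m+2q+1}{2m+2q+2}}+n^{-(1-2/p)}+\frac1J. \tag{6}$$

*The estimator $\hat f$ attains both orders.*

For exactly observed curves, (6) shows that the rate of [4] holds throughout $\mathcal P_p$ if and only if $p\ge4(m+q+1)$. For $p=4$, the rate in (6) is $n^{-1/2}+J^{-1}$. By comparison, optimizing the first bound in Theorem 5 of [9] gives $n^{-1/2}+J^{-m/(m+1)}$ in probability. Our lower bound in $J$ uses measurement errors that are uncorrelated but dependent. We do not claim that it is sharp for independent errors.

The exponent $1/2$ also cannot be improved for a fixed distribution. Let $X=\pm a_k\phi_k$ with probability $2^{-k}$, $k\ge1$, where the sign is symmetric and $(k^qa_k)^4=2^k/(2k^2)$. This distribution is in $\mathcal P_4$. For $k=\lceil\log_2(2n)\rceil$, the weight functions $\pm k^{-m}\phi_k$ produce the same data with probability at least $1/2$. Hence $M_n(P)\ge cn^{-1/2}(\log n)^{-s-1}$ for all $n\ge2$.

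Finally, suppose that $n'\ge n$ independent curves are available, of which only $n$ have responses.

**Theorem 4.** *Let $2<p<\infty$ and $J=\infty$. If $n'\ge n^{p/(p-2)}$, there is an estimator $\tilde f$, depending on $p$ but not on $P$, such that*

$$R(\tilde f,P)\le CM_n(P)\qquad\text{for every }P\in\mathcal P_p.$$

*Conversely, for every $n'\ge n$ and every estimator,*

$$\sup_{P\in\mathcal P_p}\frac{R(\tilde f,P)}{M_n(P)}\ge c\left(\frac{n^{p/(p-2)}}{n'}\right)^{(p-2)/\{2p(s+2)\}}.$$

## 3. Computational issues and an example

### 3.1. Computing the estimator

One singular value decomposition of $\tilde D$ yields all the vectors in (2). Minimizing (3) is then a convex program with $n+1$ quadratic constraints. There is no smoothing parameter to select. The method does use $m$, the radius of the Sobolev ball and a bound on the scale of the response errors; the last two have been set to one. The estimator in Theorem 4 optimizes over rules indexed by subsets of the curves, and we make no claim that it can be computed efficiently.

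### 3.2. Why the distribution matters

Suppose that the first Fourier coefficient of $f$ is important for prediction, and that only a few observed curves carry information about it. Each of these curves also contains one high-frequency component. For half of them, the frequency is drawn afresh from a large set. Since $f$ cannot be large at many frequencies, their responses are nearly unbiased. For the other half, the frequency is a fixed feature of $P$, and $f$ may be large there.

Someone who knows $P$ discards the second group. In the sample, however, each frequency typically appears once, so the groups look alike and support opposite values of the coefficient. Section 4.2 makes this precise.

## 4. Proofs

We write $\preceq$ for the order on symmetric matrices and $\|v\|_A^2=v^TAv$. The $k$th largest eigenvalue of $A$ is $\sigma_k(A)$, taken to be zero beyond the dimension. A scalar added to a matrix stands for that multiple of the identity. The projections onto a subspace $V$ and onto the first $k$ coordinates are $\Pi_V$ and $\Pi_k$.

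Put

$$x=(k^{-m}\langle X,\phi_k\rangle)_{k\le n},\qquad\theta=(k^m\langle f,\phi_k\rangle)_{k\le n},\qquad w=\|X\|_q^2.$$

Then $\|\theta\|\le1$, $Ew\le1$, and

$$\|(I-\Pi_{k-1})x\|^2\le wk^{-s},\qquad(\langle X,f\rangle-x^T\theta)^2\le wn^{-s}. \tag{7}$$

Let $\nu=n^{2/p}=n\tau$. The moment condition and the definition of $N$ give

$$nP(w>2\nu)\le\tfrac12,\qquad nE[w1\{w>2\nu\}]\le\nu,\qquad\nu N^{-s}\le N. \tag{8}$$

Let $z=x1\{w\le2\nu\}$. With the subscript $i$ referring to the $i$th curve, define

$$A=\sum_ix_ix_i^T,\qquad B=\sum_iz_iz_i^T,\qquad S=EA,\qquad\mu=\max\{1,nM_n(P)\}.$$

Note that $\|S\|\le n$.

Our estimators have $\|\hat\theta\|\le1$. With $h=\hat\theta-\theta$, we therefore have $\|h\|\le2$ and, by (7),

$$n\|\hat f-f\|_T^2\le2\|h\|_S^2+2. \tag{9}$$

It suffices to prove the upper bounds with $\mu$ in place of $nM_n(P)$. Indeed, let $g$ maximize $n\|g\|_T^2$ over $\|g\|_m\le1$, with maximum $b$. The two functions $\pm\min(1,b^{-1/2})g$ give Kullback–Leibler divergence at most 2, so $nM_n(P)\ge c\min(1,b)$. If $nM_n(P)<c$, then $nR(\hat f,P)\le4b\le CnM_n(P)$. Otherwise $\mu\le CnM_n(P)$. Since $\|h\|_S^2\le4n$, we may also assume in the upper bounds that $n$ is large.

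We use two inequalities of Tropp [16]. Let $W_i$ be independent positive semidefinite $n\times n$ matrices with $\|W_i\|\le b$ and $\|\sum EW_i\|\le v$. Then, for $u>0$,

$$P\Big(\Big\|\sum(W_i-EW_i)\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2bv+2bu/3}\Big), \tag{10}$$

$$P\Big(\Big\|\sum W_i\Big\|\ge ub\Big)\le n\Big(\frac{ev}{ub}\Big)^u. \tag{11}$$

### 4.1. Proof of Theorem 1

For $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$, define

$$G_\Omega(A)=\Omega^{1/2}(I+\Omega^{1/2}A\Omega^{1/2})^{-1}\Omega^{1/2},\qquad\Lambda(A)=\|S^{1/2}(A+N)^{-1}S^{1/2}\|.$$

Let $\Phi$ be either $\operatorname{tr}\{SG_\Omega(\cdot)\}$ or $\Lambda(\cdot)$. Both are decreasing in the matrix argument. With probability at least $1/2$ we have $w\le2$, and then adding $xx^T$ reduces $\Phi$ by at most a factor of 3. Thus, for each fixed $A'\succeq0$,

$$\Phi(A')\le6E\Phi(A'+xx^T). \tag{12}$$

**Lemma 5.** *For every $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$,*

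$$E\operatorname{tr}\{SG_\Omega(A)\}\le\pi^2nM_n(P),\qquad E\operatorname{tr}\{SG_\Omega(B)\}\le C\mu.$$

*Moreover, $\sigma_r(S)\le r$ for $r=\lceil20\mu\rceil$.*

**Proof.** Restrict $\theta$ to the range of $\Omega$, and set the remaining Fourier coefficients of $f$ to zero. Projecting in the prediction seminorm, we may restrict estimators to the same space. In an eigenbasis of $\Omega$ with positive eigenvalues $b_k^2$, give the coordinates of $\theta$ independent densities $b_k^{-1}\cos^2\{\pi u/(2b_k)\}$ on $[-b_k,b_k]$. This prior is supported in the unit ball and has Fisher information $\pi^2\Omega^{-1}$ on that space.

The van Trees inequality [6] bounds the Bayes mean squared error matrix below by the inverse of the sum of the sample and prior information matrices. Given the curves, that inverse is at least $\pi^{-2}G_\Omega(A)$. This proves the first bound.

By (8) and (12),

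$$E\Phi(A'+zz^T)\le E\Phi(A'+xx^T)+\frac{\Phi(A')}{2n}\le\Big(1+\frac3n\Big)E\Phi(A'+xx^T).$$

Replacing the observations one at a time proves the second bound.

Finally, let $k\Omega$ be the projection onto the first $k\le n$ eigenvectors of $S$. Convexity of the matrix inverse gives

$$\sum_{j\le k}\frac{\sigma_j(S)}{\sigma_j(S)+k}\le\pi^2nM_n(P). \tag{13}$$

If $\sigma_r(S)>r$, this would imply $r\le2\pi^2\mu<20\mu$. □

**Lemma 6.** *There is a random variable $\Theta\ge0$ with $E\Theta\le C\nu$ such that $S\preceq2B+\Theta$ and $B\preceq2S+\Theta$.*

**Proof.** For $\lambda\ge\nu$, write $EB+\lambda=FF^T$ with $F$ upper triangular, and let $\zeta=F^{-1}z$. The coordinates of $\zeta$ from $k$ onward involve only the corresponding coordinates of $z$ and the trailing block of $F$. That block has singular values at least $\sqrt\lambda$. Therefore

$$\sum_{j\ge k}\zeta_j^2\le2\nu k^{-s}/\lambda,\qquad nE\zeta_k^2\le1,$$

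and hence

$$nE\|\zeta\|^4\le2\sum_knE\Big[\zeta_k^2\sum_{j\ge k}\zeta_j^2\Big]\le C\nu/\lambda,\qquad nE\|\zeta\|^8\le C(\nu/\lambda)^3.$$

Independent centered vectors in a Hilbert space satisfy $E\|\sum\xi_i\|^4\le\sum E\|\xi_i\|^4+3(\sum E\|\xi_i\|^2)^2$. Applying this in the Hilbert–Schmidt norm gives

$$P\big(\|F^{-1}(B-EB)F^{-T}\|>\tfrac12\big)\le C(\nu/\lambda)^2.$$

Let $\lambda_*$ be the first of $\nu,2\nu,4\nu,\dots$ for which this norm is at most $1/2$. Then $E\lambda_*\le C\nu$, $EB\preceq2B+\lambda_*$ and $B\preceq2EB+\lambda_*$. By (8), $0\preceq S-EB\preceq\nu$. Take $\Theta=\lambda_*+\nu$. □

The next lemma separates the sample into a part that concentrates and a small number of exceptional curves. Put $L=20\log n$.

**Lemma 7.** *Let $\lambda\ge1$, $1\le l\le n$, and*

$$k\ge L+2Ll+nP\big(w>\min\{2\nu,\lambda l^s/(2L)\}\big).$$

*There are a nonrandom matrix $\Sigma$ and a set $\mathcal E$ of curves with $nP(\mathcal E)\le k$ such that*

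$$\lambda\preceq\Sigma\preceq S+\lambda,\qquad S\preceq\Sigma+S_{\mathcal E},\qquad\text{where } S_{\mathcal E}=nE[xx^T1_{\mathcal E}].$$

*Put $B_{\mathcal E}=\sum_iz_iz_i^T1\{X_i\in\mathcal E\}$. With probability at least $1-3/n$, at most $2k$ of the curves lie in $\mathcal E$, and there is a matrix $B_0$ with*

$$\tfrac12\Sigma\preceq B_0+\lambda\preceq2\Sigma,\qquad B_0\preceq B\preceq B_0+B_{\mathcal E},\qquad\operatorname{rank}(A-B_0)\le2k. \tag{14}$$

**Proof.** We first solve the equations

$$\omega=1\{w\le2\nu\}\min\Big\{1,\frac1{Lx^T\Sigma^{-1}x}\Big\},\qquad\Sigma=\lambda+nE[\omega xx^T].$$

The resulting map on $\Sigma$ is increasing. Its iterates, started at $S+\lambda$, decrease and are bounded below by $\lambda$. Their limit is a solution by dominated convergence. Let $\mathcal E=\{\omega<1\}$ and $B_0=\sum_i\omega_ix_ix_i^T$.

To bound $P(\mathcal E)$, invert the block of $\Sigma$ on the coordinates beyond $l$ and pad the result with zeros. Call this matrix $Q_2$, and let $Q_1=\Sigma^{-1}-Q_2$. Then $\Sigma^{1/2}Q_2\Sigma^{1/2}$ is a projection of rank $n-l$, so $Q_1\succeq0$ and $\operatorname{tr}(\Sigma Q_1)=l$.

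Consider a curve in $\mathcal E$ with $w\le\min\{2\nu,\lambda l^s/(2L)\}$. It has $\omega x^T\Sigma^{-1}x=1/L$, while $x^TQ_2x\le1/(2L)$ by (7). Thus $\omega x^TQ_1x\ge1/(2L)$. Since $nE[\omega x^TQ_1x]\le l$, such curves have probability at most $2Ll/n$. It follows that $nP(\mathcal E)\le k$.

The number of curves in $\mathcal E$ exceeds $2k$ with probability at most $e^{-k/3}\le1/n$. Apply (10) to $\omega_i\Sigma^{-1/2}x_ix_i^T\Sigma^{-1/2}$ with $b=1/L$, $v=1$ and $u=1/2$. The first relation in (14) then fails with probability at most $2ne^{-3L/28}\le2/n$. The other assertions follow from the definitions. □

**Lemma 8.** *Let $p<\infty$. Then*

$$E\Lambda(A)\le C\mu. \tag{15}$$

*Also, with probability at least $1-4/n$,*

$$\sigma_{r+6N}(A)\le2(r+N)\qquad\text{and}\qquad\|v\|_S^2\le C(\|v\|_A^2+N^2\|v\|^2)\ \text{ whenever }\Pi_Nv=0. \tag{16}$$

**Proof.** Use Lemma 7 with $\lambda=N$ and $l=\lceil N/L\rceil$. We have $\lambda l^s/(2L)\ge\nu/(2L^{s+1})$, so the last term in the condition on $k$ is at most $(2L^{s+1})^{p/2}$. Since $N$ grows as a power of $n$, we may take $k=3N$. The eigenvalue bound in (16) follows from (14) and Lemma 5.

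Let $g=(I-\Pi_N)x$. By Hölder's inequality and (8),

$$nE[\|g\|^21_{\mathcal E}]\le nN^{-s}(3N/n)^{1-2/p}\le3N^{2-2/p}. \tag{17}$$

Together with $S\preceq\Sigma+S_{\mathcal E}$ and $\Sigma\preceq2(A+N)$, this proves the second part of (16).

We turn to (15). Let $V$ be spanned by the first $N$ coordinate vectors and the first $N$ eigenvectors of $nE[gg^T1_{\mathcal E}]$. Put $y=(I-\Pi_V)x=(I-\Pi_V)g$. By (17),

$$\|nE[yy^T1_{\mathcal E}]\|\le3N^{1-2/p}. \tag{18}$$

If $w\le2\nu$, then $\|y\|^2\le2N$. Apply (11) with $b=2N$ and $v=3N^{1-2/p}$. The ratio $v/b$ decays as a power of $n$, so a sufficiently large constant $u$ gives

$$\Big\|\sum_iy_iy_i^T1\{X_i\in\mathcal E,\ w_i\le2\nu\}\Big\|\le CN$$

with probability at least $1-1/n$. On this event,

$$B_{\mathcal E}\preceq2\Pi_VB_{\mathcal E}\Pi_V+CN,\qquad\Pi_VB_{\mathcal E}\Pi_V\preceq2B_{\mathcal E}+CN.$$

If (14) also holds, the matrix $A_*=\Sigma+\Pi_VB_{\mathcal E}\Pi_V$ therefore satisfies

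$$c(B+2N)\preceq A_*\preceq C(A+N). \tag{19}$$

Now let $U=\Sigma^{-1}V$. This subspace is nonrandom and has dimension at most $2N$, so $\Omega=\Pi_U/(2N)$ is allowed in Lemma 5. If $v\in V$ and $u=A_*^{-1}v$, then

$$\Sigma u=v-\Pi_VB_{\mathcal E}\Pi_Vu\in V,$$

and so $u\in U$. Hence (19) gives, for all $v\in V$,

$$v^TA_*^{-1}v=\sup_{u\in U}\{2u^Tv-u^TA_*u\}\le Cv^TG_\Omega(B)v. \tag{20}$$

Write $S_V=\Pi_VS_{\mathcal E}\Pi_V$ and $G=G_\Omega(B)$. By (18),

$$S\preceq7\Sigma+2S_V,\qquad S_V\preceq2S+6N.$$

Using these relations, (19), (20), $\Sigma\preceq A_*$ and $G\preceq1/(2N)$, we obtain

$$\Lambda(A)\le C\big(1+\|S_V^{1/2}A_*^{-1}S_V^{1/2}\|\big)\le C\big(1+\|G^{1/2}S_VG^{1/2}\|\big)\le C\{1+\operatorname{tr}(SG)\}.$$

The excluded events have probability at most $4/n$, and $\Lambda(A)\le n$ always. Lemma 5 now gives (15). □

**Proof of Theorem 1.** Let $\tilde x_i^T$ be the $i$th row of $\tilde D$, and define

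$$\Delta=\sum_i(\|\tilde x_i-x_i\|^2+w_in^{-s}),\qquad W=\max_K(\|H_K\boldsymbol\varepsilon\|^2-8K)_+,\qquad\Gamma=1+\Delta+W.$$

We first bound $\Gamma$. The discrete complex Fourier coefficient of a curve at a frequency $|j|<J/2$ differs from its true coefficient $a_j$ by $\sum_{u\ne0}(-1)^ua_{j+uJ}$; see Lemma 6 of [9]. Apply the Cauchy–Schwarz inequality with weights $|j+uJ|^{2q}$ and sum over $j$. The total squared error from aliasing and from omitted frequencies is then at most $CJ^{-2q}w$. Each retained coefficient has noise variance $1/J$, and $\sum_kk^{-2m}<\infty$.

For a standard normal vector $\gamma$, we have $\exp(\|H_K\boldsymbol\varepsilon\|^2/4)=E_\gamma\exp(\gamma^TH_K\boldsymbol\varepsilon/\sqrt2)$. Since $H_K$ has rank at most $2K$, sub-Gaussianity bounds the expectation of this quantity over $\boldsymbol\varepsilon$ by $2^K$. The expectation of $W$ over $\boldsymbol\varepsilon$ is thus at most $4\sum_K2^Ke^{-2K}$. Consequently,

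$$E(\Gamma\mid X_1,\dots,X_n)\le C\Big(1+\frac nJ\Big)\Big(1+\frac1n\sum_iw_i\Big). \tag{21}$$

Next we derive two deterministic properties of $h$. Since $\|\mathbf Y-\tilde D\theta-\boldsymbol\varepsilon\|^2\le2\Delta$, we have $\Psi(\hat\theta)\le\Psi(\theta)\le2W+4\Delta$. For $K>n$ put $H_K=H_n$, the projection onto the range of $\tilde D$. Then

$$\|H_K\tilde Dh\|^2\le C(K+\Gamma)\qquad\text{for all }K\ge1. \tag{22}$$

The first vectors in (2) ensure that $\|(I-H_K)\tilde D\|^2\le\sigma_{K+1}(\tilde A)\le2\sigma_{K+1}(A)+2\Delta$. Hence

$$\|h\|_A^2\le C\{K+\sigma_{K+1}(A)+\Gamma\}\qquad\text{for all }K\ge1. \tag{23}$$

For the second property, take $K=\lceil N+\Gamma\rceil$. Let $v=\Pi_Nv$ and $u=(\tilde A+K)^{-1}v$. By (2), $\tilde Du$ is in the range of $H_K$, so

$$v^Th=(\tilde Du)^TH_K\tilde Dh+Ku^Th.$$

By (22) and $A+K\preceq3(\tilde A+K)$, it follows that $(v^Th)^2\le CK\,v^T(A+K)^{-1}v$. By duality, there is a vector $h_1$ with

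$$\Pi_Nh_1=\Pi_Nh,\qquad\|h_1\|_A^2+K\|h_1\|^2\le CK. \tag{24}$$

To prove the second bound in (4), let $n_1=\#\{i:w_i>2\nu\}$. Lemma 6 gives $\sigma_{r+n_1}(A)\le2r+\Theta$. By (23),

$$\|h\|_S^2\le2\|h\|_A^2+4\Theta\le C(r+n_1+\Theta+\Gamma).$$

Thus

$$E\|h\|_S^2\le C(r+\nu+n/J). \tag{25}$$

With (9), this proves the second bound. For $p=\infty$ it also proves the first, because $\nu=N=1$. Note that (25) holds for any positive integer $r$ with $\sigma_r(S)\le r$.

Now let $p<\infty$, and work on the event in (16). By (23), $\|h\|_A^2\le C(\mu+N+\Gamma)$. If $\mu\le N$, then

$$\|h\|_S^2\le\Lambda(A)(\|h\|_A^2+4N)\le C(N+\Gamma)\Lambda(A).$$

If $\mu>N$, use (24) and apply (16) to $h-h_1$. This gives

$$\|h_1\|_S^2\le C(N+\Gamma)\Lambda(A),\qquad\|h-h_1\|_S^2\le C(\mu+\Gamma+N^2).$$

In both cases,

$$\|h\|_S^2\le C\big[(N+\Gamma)\{1+\Lambda(A)\}+N\mu\big].$$

Monotonicity, independence and (12) show that

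$$E[w_i\Lambda(A)]\le Ew_i\cdot E\Lambda(A-x_ix_i^T)\le6E\Lambda(A).$$

By (15) and (21), $E[\Gamma\{1+\Lambda(A)\}]\le C(1+n/J)\mu$. The complement of the event in (16) contributes at most 16 to $E\|h\|_S^2$. Therefore $E\|h\|_S^2\le C(N+n/J)\mu$, as required. □

### 4.2. Proof of Theorem 2

We prove three lower bounds, of orders

$$\min(N\delta,\tau),\qquad J^{-1}+\min(n\delta/J,\tau),\qquad\delta.$$

Their sum is at least the minimum in the theorem. In each construction the curve has only the Fourier coefficients specified by $x$, so that $w=\sum_kk^s(e_k^Tx)^2$.

*The first bound.* We may give the estimator the exact curves. Let $l_0=\lfloor N^{1/3}\rfloor$. For $1\le l\le l_0$, choose disjoint sets $I_l\subset\{2,\dots,4N\}$ with $|I_l|=\lceil N/l^2\rceil$, and choose one index $j_l\in I_l$. Put

$$\pi_l=l^{-2/3}/10,\qquad a^2=2^{-3s-2}N,$$

and let $0<t\le\nu$. Draw $x$ as follows, and then multiply it by an independent symmetric sign.

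- With probability $\pi_l/n$, $x=a(l^{-2}e_1+l^{-1}e_j)$ with $j$ uniform on $I_l$. Call this a *diffuse* curve of level $l$.
- With probability $\pi_l/n$, $x=a(l^{-2}e_1+l^{-1}e_{j_l})$. Call this a *fixed* curve of level $l$.
- With probability $1/(16n)$, $x=\sqrt t\,e_1$. Call this a *spike*.
- Otherwise $x=0$.

Curves of level $l$ have $w\le\nu l^{-2}$. Hence $Ew^{p/2}\le2\sum_l\pi_ll^{-p}+1/16\le1$, and $P\in\mathcal P_p$.

We first bound $M_n(P)$. Knowing the $j_l$, find the smallest level $\hat l$ that contains a curve with $j\ne j_{\hat l}$. Take the first such curve, and estimate $\theta_1$ by its response divided by its first coordinate. Estimate all other coordinates by zero. If there is no such curve, put $\hat l=\infty$ and use zero throughout.

Given $\hat l=l$, the index $j$ is uniform on $I_l\setminus\{j_l\}$, and the error in $\theta_1$ is $l\theta_j\pm l^2\varepsilon/a$. Its mean square is at most

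$$\frac{l^2}{|I_l|-1}+\frac{l^4}{a^2}\le\frac{Cl^4}N.$$

Also $P(\hat l>l)\le\exp(-\tfrac12\sum_{k\le l}\pi_k)\le e^{-cl^{1/3}}$ for $l\le l_0$. The mean squared error in $\theta_1$ is therefore at most $C/N$, and that in $\theta$ is at most $C$. The spikes contribute $(t/16)e_1e_1^T$ to $S$, and the rest of $S$ has trace at most $CN$. Thus

$$nM_n(P)\le C_1(N+t/N). \tag{26}$$

Now draw the $j_l$ independently and uniformly. For $\kappa=\pm1$, take standard normal response errors and

$$\theta=\frac\kappa3\Big(e_1-\sum_{l\le l_0}\frac2l\,e_{j_l}\Big).$$

This vector has norm less than one. Apart from the random sign of the curve, the mean response is $-\kappa al^{-2}/3$ for a fixed curve. For a diffuse curve with $j\ne j_l$ it is $\kappa al^{-2}/3$.

Compare these data with an ideal experiment. In it, every curve of level $l$ receives a fresh uniform index in $I_l$, the two types retain the mean responses just stated, and spikes are replaced by zero curves. The types have equal probabilities and are not observed, so the ideal data have the same distribution for both values of $\kappa$.

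Couple the experiments by letting $j_l$ be the fresh index of the first fixed curve of level $l$, or an independent uniform index if there is none. The data then agree unless a spike occurs, some level has two fixed curves, or a diffuse curve hits $j_l$. These events have total probability at most

$$\frac1{16}+\frac12\sum_l\pi_l^2+\sum_{l\le l_0}\frac{\pi_ll^2}N\le\frac1{16}+\frac1{50}+\frac1{10}<\frac15.$$

The two mixture distributions of the data are consequently within $2/5$ in total variation. Every estimator has Bayes mean squared error at least $c$ for $\theta_1=\pm1/3$, and so has prediction risk at least $ct/n$ for some choice of the $j_l$.

Take $C_0\ge2C_1$ and $t=\min\{\nu,Nn\delta/(2C_1)\}$. Then (26) gives $M_n(P)\le\delta$, and the first bound follows.

*The second bound.* Assume $J<\infty$. Let $\eta=c_1/J$ for a small constant $c_1<1$, and let $0\le t\le\nu$. Under hypothesis $\kappa\in\{1,2\}$, let $X$ be the constant function $\pm\sqrt t$, with a symmetric sign, with probability $1/(4n)$. Otherwise let it be a constant function whose value is centered normal with variance $\kappa\eta$. Both distributions are in $\mathcal P_p$ if $c_1$ is small enough.

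Least squares on the normal observations, clipped to $[-1,1]$, estimates $\theta_1$ with mean squared error at most $C/(n\eta)$. Indeed, there are at least $n/2$ such observations except with probability $1/(2n)$. Hence

$$nM_n(P)\le C_2(1+tJ/n). \tag{27}$$

Take $f=\phi_1/\kappa$ and normal response errors of variance $1-\eta/\kappa$. Draw one symmetric sign $\beta$ for the whole sample. Given $\beta$, let the vectors $(\varsigma_{ij})_{j\le J}$ be independent and centered normal with covariance

$$I+\frac{c_1\beta}{2J}\mathbf 1\mathbf 1^T.$$

Unconditionally, these errors are uncorrelated and have variance one.

Condition on $\beta$ and on the absence of the values $\pm\sqrt t$. The average $\bar Z_i$ of the $Z_{ij}$ and the response are jointly normal, with

$$\operatorname{Var}\bar Z_i=\kappa\eta+J^{-1}+\beta\eta/2,\qquad\operatorname{Cov}(\bar Z_i,Y_i)=\eta,\qquad\operatorname{Var}Y_i=1.$$

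The residuals $Z_{ij}-\bar Z_i$ are independent of this pair, and their distribution does not involve $\kappa$ or $\beta$. Thus $(\kappa,\beta)=(1,1)$ and $(2,-1)$ give identical data distributions. The two hypotheses share a component of mass at least $3/8$, so every estimator has risk at least $c(\eta+t/n)$ under one of them.

Taking $C_0\ge2C_2$ and $t=\min\{\nu,n^2\delta/(2C_2J)\}$ proves the second bound.

*The third bound.* If $\delta\le2\tau$, it follows from the first. Otherwise $\delta\le2r_n$. Take $C_0\ge4$ and $k=\lfloor n\delta/2\rfloor$. Let the first $k$ coordinates of $x$ be independent symmetric signs multiplied by $\sqrt{k/n}$, and let the others vanish. Then $w\le k^{s+2}/n\le1$ and $S=k\Pi_k$. The zero estimator gives $M_n(P)\le k/n\le\delta$, while (13) gives $M_n(P)\ge k/(2\pi^2n)\ge c\delta$. □

### 4.3. Proof of Theorem 3

The upper bound in (5) is part of Theorem 1. For the lower bound, take $\delta=C_0N/n$ in Theorem 2. Since $\nu/N\ge cN$, the ratio is at least $cN$. The second construction in Section 4.2, with $t=0$, has $M_n(P)\le C/n$ and forces risk at least $c/J$. So the ratio is also at least $cn/J$.

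The lower bound in (6) is Theorem 2 with $\delta=r_n+\tau$. For the upper bound, (7) shows that the block of $S$ on the coordinates beyond $k$ has trace at most $nk^{-s}$. By interlacing, $\sigma_{2k}(S)\le nk^{-s-1}$. We may therefore use (25) with $r=2\lceil n^{1/(s+2)}\rceil$. □

### 4.4. Proof of Theorem 4

*Sufficiency.* We may assume that $n'=\lceil n^{p/(p-2)}\rceil$, so that $n'/n\ge\nu$. Permute all $n'$ curves at random. Given the permuted curves, the set $\mathcal I$ of indices with responses is a uniform subset of size $n$. Write $E_{\mathcal I}$ for expectation over this subset. The matrices $B$ and $B_{\mathcal E}$ are formed from the curves in $\mathcal I$.

The proof of Lemma 6 does not depend on the dimension, so it applies to all $n'$ curves, truncated at $2(n')^{2/p}$. After multiplication by $n/n'$, it provides an observable matrix $S'$ with

$$S\preceq2S'+\Theta',\qquad S'\preceq2S+\Theta',\qquad E\Theta'\le Cn(n')^{2/p-1}\le C. \tag{28}$$

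Condition on all the curves, and replace by zero any response with $w_i>2\nu$. Let $D_{\mathcal I}$ have rows $z_i^T$, $i\in\mathcal I$. For a family of linear rules $Q_{\mathcal I}$, consider

$$E_{\mathcal I}\operatorname{tr}\Big[S'\big\{(Q_{\mathcal I}D_{\mathcal I}-I)\Omega(Q_{\mathcal I}D_{\mathcal I}-I)^T+Q_{\mathcal I}Q_{\mathcal I}^T\big\}\Big].$$

This is convex in the rules and linear in $\Omega$. As in [13], the minimax theorem shows that its minimax value over $\Omega\succeq0$, $\operatorname{tr}\Omega\le1$, is

$$\mathcal V=\sup_\Omega E_{\mathcal I}\operatorname{tr}\{S'G_\Omega(B)\}.$$

Choose rules within one of this value. Apply $Q_{\mathcal I}$ to the responses, and project the result onto the unit ball in the $S'$-seminorm. This defines the estimator.

By (7), the Fourier coefficients beyond $n$ perturb the retained responses by a vector of squared norm at most 2. Its squared effect is at most $2\operatorname{tr}(S'Q_{\mathcal I}Q_{\mathcal I}^T)$. Taking $\Omega=\theta\theta^T$ and using (28), we get $E\|h\|_S^2\le C(1+E\mathcal V)$. Since $\operatorname{tr}G_\Omega(B)\le1$, a second use of (28) reduces the problem to showing that

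$$E\sup_\Omega E_{\mathcal I}\operatorname{tr}\{SG_\Omega(B)\}\le C\mu. \tag{29}$$

Replacing $\Omega$ by $(\Omega+I/n)/2$ loses at most a factor of 2, so we may assume that $\Omega\succeq1/(2n)$.

Apply Lemma 7 with $\lambda=1$, $l=\lceil(4\nu L)^{1/s}\rceil$ and $k=4Ll$. Put $d=\lceil(4k\nu)^{1/s}\rceil$. Because $s\ge4$,

$$kd^2\log n\le C\nu^{3/s+2/s^2}(\log n)^C=o(n'/n). \tag{30}$$

On the event in Lemma 7, the block of $B_{\mathcal E}$ beyond coordinate $d$ has trace at most $4k\nu d^{-s}\le1$. Hence $B+1$ and $\Sigma+\Pi_dB_{\mathcal E}\Pi_d$ bound each other up to constants. So do $\operatorname{tr}\{SG_\Omega(B)\}$ and

$$F_\Omega=\operatorname{tr}\{S(\Omega^{-1}+\Sigma+\Pi_dB_{\mathcal E}\Pi_d)^{-1}\}.$$

Both traces are always at most $n$, and the event fails with probability at most $3/n$. Therefore $EF_\Omega\le C\mu$ by Lemma 5, and it is enough to prove (29) for $F_\Omega$.

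Let $B_d$ be the leading $d\times d$ block of $B_{\mathcal E}$. By block inversion, $F_\Omega$ is a nonnegative constant plus a combination, with nonrandom nonnegative coefficients, of functions

$$\Phi=v^T(G+B_d)^{-1}v,\qquad\|v\|=1,\quad1\preceq G\preceq4n.$$

Here $G$ is a Schur complement of $\Omega^{-1}+\Sigma$. It remains to prove that

$$E\sup_\Phi\frac{E_{\mathcal I}\Phi}{E\Phi}\le C. \tag{31}$$

Fix $\Phi$, and let $\varphi_j$ be its expectation when it is computed from $j$ independent curves. Adding a curve cannot increase $\Phi$, and leaves it unchanged with probability at least $1-k/n$. Thus $\varphi_{n-j}\le b^j\varphi_n$, where $b=(1-k/n)^{-1}\le1+2k/n$.

Draw independent uniform subsets $\mathcal I_1,\dots,\mathcal I_t$ of size $n$. Let $O_j$ count the elements of $\mathcal I_j$ that belong to an earlier subset. Deleting these elements makes the subsets disjoint and can only increase $\Phi$. Consequently,

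$$E(E_{\mathcal I}\Phi)^t\le E\prod_{j\le t}\varphi_{n-O_j}\le\varphi_n^t\,E\prod_{j\le t}b^{O_j}.$$

Given the earlier subsets, $O_j$ is hypergeometric with success fraction at most $tn/n'$. Its exponential moments are at most those of the corresponding binomial variable [8, Theorem 4]. Therefore

$$\{E(E_{\mathcal I}\Phi)^t\}^{1/t}\le\exp(2ktn/n')\,E\Phi. \tag{32}$$

Finally, $\|B_d\|\le2n^2$, so every $\Phi$ is at least $cn^{-2}$. Changing $(G,v)$ to $(G',v')$ changes $\Phi$ by at most $\|G-G'\|+2\|v-v'\|$. There is thus a family of at most $e^t$ such functions, with $t=\lceil Cd^2\log n\rceil$, that approximates every $\Phi$ uniformly within a factor of 2. Bound the maximum over this family by the $t$th root of the sum of $t$th powers. Then (30) and (32) give (31).

*Necessity.* Let $\nu'=n(n')^{2/p-1}$ and $d=\lfloor(\nu'/4)^{1/(s+2)}\rfloor$. Let $\rho\ge1$ be the worst-case ratio of a given estimator. It suffices to show that $\rho\ge c\sqrt d$ when $d\ge1$.

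We use only the first $d$ coordinates, with standard normal response errors. Let $\xi$ be a vector of $d$ independent symmetric signs, and put $\alpha=1/(4n')$. Under each distribution below, $x=d^{1/4}n^{-1/2}\xi$ with probability $1-\alpha$; call these curves ordinary. With probability $\alpha$, take

$$x=\Big(\frac d{n\alpha}\Big)^{1/2}\xi\quad\text{under }P_*,\qquad x=\pm\Big(\frac{d^{3/2}}{n\alpha}\Big)^{1/2}u\quad\text{under }P_u,$$

where $u$ is any unit vector and the sign is symmetric. Ordinary curves have $w\le1/4$, and the others have $w\le(n')^{2/p}$. All these distributions therefore belong to $\mathcal P_p$.

The zero estimator gives $nM_n(P_*)\le2d$. Under $P_u$, sum $x_iY_i$ over the ordinary curves and divide by $(1-\alpha)\sqrt d$. This estimator is unbiased, with covariance at most $C/\sqrt d$. Since $\operatorname{tr}S\le2d^{3/2}$, we get $nM_n(P_u)\le Cd$.

With probability at least $3/4$, all $n'$ curves are ordinary. Let $E_0$ denote expectation given this event, which is the same under all the distributions. Let $\tilde\theta$ consist of the first $d$ coordinates of the given estimator. For all unit vectors $\theta$ and $u$,

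$$E_0\|\tilde\theta-\theta\|^2\le C\rho,\qquad E_0\{u^T(\tilde\theta-\theta)\}^2\le C\rho/\sqrt d.$$

Taking $u=\theta$, we see that either $\rho\ge c\sqrt d$, or $E_0(\theta^T\tilde\theta)\ge1/2$ for every unit vector $\theta$.

In the second case, give $\theta$ the uniform prior on $\{\pm d^{-1/2}\}^d$, and let $\bar\theta$ be its posterior mean. Let $g_+$ and $g_-$ be the densities of the data given the sign of $\theta_j$. By convexity, their Kullback–Leibler divergence is at most $2/\sqrt d$. Hence

$$d\,E_0\bar\theta_j^2=\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le\frac2{\sqrt d}.$$

The Cauchy–Schwarz inequality now gives

$$\frac14\le\{E_0(\bar\theta^T\tilde\theta)\}^2\le E_0\|\bar\theta\|^2\,E_0\|\tilde\theta\|^2\le\frac{C\rho}{\sqrt d}.$$

So $\rho\ge c\sqrt d$ in this case too. □
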